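# Mapping K Smooth Bounded-Norm Transformers by KL Divergence with O(log K) Texts

Claude

*Autonomous unpublished manuscript*

## Abstract

A model map represents each language model by its log-likelihoods on a shared corpus. Its known link to the Kullback-Leibler (KL) divergence requires all models to be close to the distribution of that corpus. We remove this requirement for transformers of bounded depth and weight norm that have analytic activations and share a vocabulary and an attention pattern. For $K$ such models, one random corpus of $\varepsilon^{-C}\log K$ texts, together with as many generated texts per model, gives every pairwise KL divergence within $\varepsilon$ nats per token. The corpus consists of small edits of an arbitrary text. Its size depends neither on text length nor on model width, although the exponent $C$ is very large and the log-likelihoods must be known to high precision. We also show that the original Euclidean map separates such models when its corpus comes from a source that tolerates token substitutions, and we determine its resolution up to a constant in the exponent. With ReLU activations or insufficient precision, nearly $K^2$ forward passes can be necessary.

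## 1 Introduction

Estimating all KL divergences among $K$ language models by Monte Carlo requires scoring the output of every model under every other model. Oyama et al. (2025) proposed a way around this quadratic cost. They score a single corpus under each model, center the resulting log-likelihood vectors to obtain coordinates $\boldsymbol q_i\in\mathbb R^N$, and use

$$2\,\mathrm{KL}(p_i,p_j)\approx\|\boldsymbol q_i-\boldsymbol q_j\|^2/N. \tag{1}$$

Their derivation is an expansion in which the log-likelihood of a whole text under each model is close to that under the data distribution. Yet their tables report divergences of up to thousands of nats per text. At that scale, the texts one model generates are extremely improbable under another. This leaves open whether a shared corpus can determine the divergences at all, since it contains almost nothing that any of the models would write.

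We show that it can for smooth transformers of bounded depth and norm, as defined in Section 2.1. Each model receives a second vector $\boldsymbol\eta_i$, computed from its own samples only. With high probability, for all pairs and for texts of $n$ tokens,

$$\bigl|\mathrm{KL}(p_i,p_j)-\boldsymbol\eta_i^\top(\boldsymbol\ell_i-\boldsymbol\ell_j)\bigr|\le\varepsilon n, \tag{2}$$

where $\boldsymbol\ell_i$ is the log-likelihood vector. No model has to be close to another model or to the corpus. The reason is that the response of such a transformer to $O(\log(1/\varepsilon))$ token substitutions in any one text determines its log-likelihood on every text within $\varepsilon n$. Moreover, the substitutions that matter can be sampled from a distribution that is the same for all models.

| Models and access | Forward passes for all divergences within $\varepsilon n$ |
|---|---|
| Bounded token log-probabilities, pairwise Monte Carlo | $O(\varepsilon^{-2}K^2\log K)$ |
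| Smooth transformers, $O(\log n\log\frac1\varepsilon)$ bits of precision (Theorem 1) | $\varepsilon^{-C}K\log K$ |
| ReLU transformers, exact outputs, $\varepsilon=1/2000$, $K\le e^{cn}$ (Theorem 3) | $\Omega(K^2)$ |
| Smooth transformers, output error $n^{-c\log(1/\varepsilon)}$, small fixed $\varepsilon$, $K\le e^{c\sqrt n}$ (Theorem 3) | $\Omega(K^2/n^{1/4})$ |

*Table 1: Cost of comparing $K$ models. The constant $C$ depends only on vocabulary size, depth and norm bound, and $c>0$ is an absolute constant. The lower bounds are for large $n$.*

Section 2 presents the construction. Section 3 returns to the distance in (1) and proves that it separates smooth transformers when the corpus comes from a source that tolerates substitutions. Section 4 gives the lower bounds. These results describe how the cost scales. Their constants are too large to give numerical guarantees for deployed models.

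Earlier comparison methods use either a closeness assumption or pairwise evaluation (see Appendix A). To our knowledge, (2) is the first guarantee for deep transformers that needs neither.

## 2 Mapping Transformers into Dual Coordinates

This section states the main result. The proofs are in Appendices B and C.

### 2.1 Autoregressive transformers

A text is $x=(y_1,\dots,y_n)\in\mathcal V^n$, where $n\ge2$ and $V=|\mathcal V|\ge 2$. Position $0$ holds a fixed start token. An *attention pattern* $\pi$ assigns to each position $t$ a probability vector $(\pi_{t0},\dots,\pi_{tt})$. Ordinary causal attention is $\pi_{tj}=1/(t+1)$.

Fix $L\ge1$ and $B\ge1$. Widths are arbitrary. Within a model, all vectors are measured either in the Euclidean norm or in the maximum norm, and matrices in the induced norm. A bilinear form $Q$ is called bounded if $|v^\top Qv'|\le B\|v\|\|v'\|$.

The input states are $h_t=e_t(y_t)$, with $\|e_t(y)\|\le B$. They may depend on position in any way. We write $\bar h$ for either $h$ itself or a normalized state $h/\sqrt{c+h^\top Ph}$, where $c\ge1/B$ and $P$ is bounded and positive semidefinite. The model applies at most $L$ sublayers of the following types.

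- **Attention.** There are at most $B$ heads, and each adds $\sum_{j\le t}\alpha_{tj}W\bar h_j$ to $h_t$. The weights sum to one and satisfy $\alpha_{tj}\propto\kappa_{tj}\exp(\bar h_t^\top Q_{tj}\bar h_j)$. Here $\|W\|\le B$, each $Q_{tj}$ is bounded, and $\kappa_t$ is a probability vector with $\kappa_{tj}\le B\pi_{tj}$.
- **Feed-forward.** The sublayer adds $W_1\bigl(\sigma(W_2\bar h_t+b_2)\odot(W_3\bar h_t+b_3)\bigr)$ to $h_t$. The three matrix norms, $\|b_2\|$ and $\|b_3\|_\infty$ are at most $B$.
- **Normalization.** The state $h_t$ is replaced by $\bar h_t$.

Finally, $p(y_t=y\mid y_{<t})\propto\exp(u_y^\top\bar h_{t-1})$, where each $u_y$ has dual norm at most $B$.

We call the model a **smooth transformer** if $\sigma$ is real on $\mathbb R$, holomorphic on $|\operatorname{Im}z|<1/B$, and satisfies $|\sigma(z)|\le B(1+|z|)$ there. With the Euclidean norm we also require $\sigma(0)=0$. GELU, SiLU and tanh qualify, as does the logistic function under the maximum norm.

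Rotary embeddings are absorbed in $Q_{tj}$. A bounded number of masks or positional biases is covered by taking $\pi$ to be their average. The models being compared share $\mathcal V,n,L,B,\pi$ and may differ in everything else. **Throughout, $C$ denotes a constant that depends only on $V,L,B$.**

### 2.2 Log-likelihood vector

Let $\ell_i(x)=\log p_i(x)$ and $\mathrm{KL}(p_i,p_j)=\mathbb E_{x\sim p_i}(\ell_i(x)-\ell_j(x))$. For a corpus $D=(x_1,\dots,x_N)$, put $\boldsymbol\ell_i=(\ell_i(x_s))_{s\le N}$. The vector $\boldsymbol q_i$ of Oyama et al. (2025) is obtained by centering over texts and then over models. We only need the fact that $\boldsymbol q_i-\boldsymbol q_j$ equals $\boldsymbol\ell_i-\boldsymbol\ell_j$ with its mean subtracted from each entry.

### 2.3 Edit corpus

Choose any base text $u$. An *edit* is a small set $S$ of positions together with replacement tokens $a\in\mathcal V^S$. For $T\subseteq S$, write $u[T\leftarrow a]$ for $u$ with the replacements made on $T$. The mixed difference of a function $f$ along the edit is

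$$\partial_{S,a}f(u)=\sum_{T\subseteq S}(-1)^{|S\setminus T|}f(u[T\leftarrow a]).$$

We draw edits independently. The positions come from an explicit branching process that follows $\pi$ backward through $L$ sublayers, and the tokens are uniform. The corpus consists of $u$ and all the texts $u[T\leftarrow a]$ that appear in these differences. No model is consulted in building it.

### 2.4 Kullback-Leibler divergence

**Theorem 1.** *Let $\varepsilon,\beta\in(0,\frac12]$. Fix smooth transformers $p_1,\dots,p_K$, arbitrary distributions $\nu_1,\dots,\nu_{K'}$ on $\mathcal V^n$, and a base text $u$. There is a random edit corpus, drawn without access to the $p_i$ or the $\nu_m$, with*

$$N\le\varepsilon^{-C}\log(KK'/\beta)$$

*texts, each differing from $u$ in at most $C\log(1/\varepsilon)$ positions, for which the following holds. From the edits and at most $N$ samples of $\nu_m$ one computes a vector $\boldsymbol\eta(\nu_m)\in\mathbb R^N$. With probability at least $1-\beta$,*

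$$\bigl|\boldsymbol\eta(\nu_m)^\top\boldsymbol\ell_i-\mathbb E_{x\sim\nu_m}\ell_i(x)\bigr|\le\varepsilon n/2\qquad\text{for all }m,i. \tag{3}$$

*The entries of each $\boldsymbol\eta(\nu_m)$ sum to one, and $\|\boldsymbol\eta(\nu_m)\|_1\le n^{C\log(1/\varepsilon)}$. In particular, taking $\nu_i=p_i$ and $\boldsymbol\eta_i=\boldsymbol\eta(p_i)$ gives (2) for all pairs.*

Each model scores $N$ texts and generates at most $N$ texts, and it never scores another model's output. By the bound on $\|\boldsymbol\eta_i\|_1$, errors of size $\varepsilon n^{1-C\log(1/\varepsilon)}$ in the log-likelihoods at most triple the error in (2). Thus $O(\log n\log(1/\varepsilon))$ bits per coordinate suffice.

The polynomial dependence on $\varepsilon$ also allows generation to be dropped, at the price of a larger corpus.

**Corollary 1.** *For $K$ smooth transformers and $\varepsilon,\beta\in(0,\frac12]$, there is a random edit corpus of at most $(n/\varepsilon)^C\log(K/\beta)$ texts with the following property. With probability at least $1-\beta$, the edits and the log-likelihood vectors alone determine every $\mathrm{KL}(p_i,p_j)$ within $\varepsilon$ nats per text.*

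The corollary makes no claim about the time needed to compute the divergences from the vectors.

### 2.5 Model coordinates

The vector $\boldsymbol\eta_i$ is a signed weighting of the corpus that stands in for $p_i$. Since $\boldsymbol\eta_i-\boldsymbol\eta_j$ has zero sum, adding (2) in both directions gives

$$\bigl|\mathrm{KL}(p_i,p_j)+\mathrm{KL}(p_j,p_i)-(\boldsymbol\eta_i-\boldsymbol\eta_j)^\top(\boldsymbol q_i-\boldsymbol q_j)\bigr|\le2\varepsilon n. \tag{4}$$

Formula (1) is what (4) would become if $\boldsymbol\eta_i-\boldsymbol\eta_j$ were equal to $(\boldsymbol q_i-\boldsymbol q_j)/N$. Outside the local regime, the two coordinate systems have to be kept apart.

The inner product in (4) is a difference of two squared Euclidean distances, namely those in the coordinates $(\boldsymbol\eta_i\pm\boldsymbol q_i)/2$. A single squared distance cannot replace it for small $\varepsilon$. Three i.i.d. binary models with logits $0,2,4$ have symmetrized divergences of about $0.76n$, $0.20n$ and $1.93n$, whose square roots violate the triangle inequality.

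Inequality (3) also shows that the per-token loss on any held-out distribution is within $\varepsilon$ of a linear function of $\boldsymbol\ell_i$, with weights common to all $K$ models. This gives a basis for linear prediction of loss-based benchmarks from log-likelihood vectors.

## 3 Map from a Randomly Sampled Corpus

We now consider the original setting, in which the corpus is drawn i.i.d. from a source $p_0$. Call $p_0$ **$\delta$-tolerant**, for $\delta\in(0,\frac12]$, if $p_0(x')\ge\delta p_0(x)$ whenever $x$ and $x'$ differ in one token. Any source becomes $\delta$-tolerant if each token is independently replaced by a uniform token with probability $V\delta\le1$.

**Theorem 2.** *Let $\varepsilon,\beta\in(0,\frac12]$ and fix smooth transformers $p_1,\dots,p_K$. Draw $N\ge\delta^{-C\log(1/\varepsilon)}\log(K/\beta)$ texts independently from a $\delta$-tolerant source. With probability at least $1-\beta$, every pair with*

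$$\|\boldsymbol q_i-\boldsymbol q_j\|^2/N<(\delta/n)^{C\log(1/\varepsilon)}$$

*satisfies $|\ell_i(x)-\ell_j(x)|\le\varepsilon n$ for every text $x$. In particular, both of its KL divergences are at most $\varepsilon n$.*

The proof is in Appendix D. For fixed $\varepsilon$ and $\delta$, a disagreement of more than $\varepsilon$ nats per token on even one text leaves a trace on the map that is inverse-polynomial in $n$. The number of texts needed to see this trace does not grow with $n$. Theorem 4 below shows that the exponent $\log(1/\varepsilon)$ has the right order.

## 4 Lower Bounds for Model Maps

All models in this section have $V=L=B=2$, ordinary causal attention and the maximum norm. A *forward pass* returns all next-token log-probabilities along one text. The text may be chosen token by token, so generating a text also counts as one pass. The proofs are in Appendix E.

### 4.1 Activation and precision

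**Theorem 3.** *Let $k\ge1$ be an integer, $0<\tau\le\frac18$, $n\ge10^5k$ even, and $16\le K\le\exp(n\tau^4/32)$ even. Consider any adaptive randomized algorithm that, with probability at least $2/3$, estimates all KL divergences among $K$ given models within $\varepsilon n$. In each of the following cases it makes at least $\tau^2K^2/200$ forward passes in expectation on some input.*

1. *The activation is ReLU, the outputs are exact, and $\varepsilon=1/2000$.*
2. *The activation is logistic, each returned log-probability may be wrong by up to $\tau^k$, and $\varepsilon=10^{-4k-3}$.*

Taking $\tau=1/8$ in the first case shows that Theorem 1 fails for ReLU transformers. Taking $\tau=n^{-1/8}$ in the second shows that $\Omega(\log n\log(1/\varepsilon))$ bits of precision are needed for a cost of order $K\log K$ that does not grow with $n$.

### 4.2 Resolution and dimension

**Theorem 4.** *Let $k\ge1$ be an integer, let $n\ge140$ be even, and let $p_0$ be any distribution on texts. There are two smooth transformers with*

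$$\mathrm{KL}(p_1,p_2)>10^{-4k-3}\,n\qquad\text{and}\qquad\operatorname{Var}_{x\sim p_0}(\ell_1(x)-\ell_2(x))\le n^2(k/n)^k.$$

The distribution $p_0$ may be the empirical distribution of any corpus, in which case the variance is $\|\boldsymbol q_1-\boldsymbol q_2\|^2/N$. So no corpus makes (1) valid for all smooth transformers. Together with Theorem 2, this identifies the worst-case resolution of the Euclidean map as $n^{-\Theta(\log(1/\varepsilon))}$, for fixed $\delta$, small fixed $\varepsilon$ and large $n$.

The factor $\log K$ in Theorem 1 is also necessary. For $\varepsilon\le1/20$ and $K\le e^{cn}$, there are $K$ smooth transformers for which any vectors satisfying (2) have dimension $\Omega(\log K)$.

## 5 Conclusion

For smooth transformers of bounded depth and norm, a shared corpus of logarithmic size determines all pairwise KL divergences within $\varepsilon$ nats per token, however far apart the models are. The map uses a second coordinate vector computed from each model's own samples. Analytic activations and high precision are what permit a cost that is nearly linear in the number of models. Without either one, the cost can be nearly quadratic.

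## Limitations

- The exponent $C$ produced by our proof is exponential in a quantity that grows at least exponentially with depth. The required precision is far beyond float16. We report no experiments.
- The error is additive, so very small divergences are not estimated with small relative error.
- The models must share a vocabulary and a dominating attention pattern. Different tokenizers are not covered, nor are attention scores that grow with $n$.
- The models are fixed before the corpus is drawn. A model trained on the corpus afterward is outside Theorems 1 and 2.
- Theorem 2 separates models but does not estimate their divergences. We do not determine how many i.i.d. texts are needed for that.

## A Related Work

**Model maps.** The map of Oyama et al. (2025) has been extended to checkpoints and layers (Kishino et al., 2025) and to prompt-response distributions (Oyama et al., 2026). These extensions rely on the same local approximation. The pairing of two coordinate systems in (4) is classical for exponential families (Amari and Nagaoka, 2000), and Teoh et al. (2020) used it to embed such families in Minkowski space. Our contribution is to obtain coordinates of this kind, of dimension $O(\log K)$, from black-box evaluations of transformers.

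**Comparison of model outputs.** Amini et al. (2025) reduce the variance of Monte Carlo estimates of KL divergence. Price et al. (2026) give query bounds for total variation distance that are tight under logit access. Both compare two models at a time.

**Recovery of models from queries.** Liu and Moitra (2024) learn low-rank language models from conditional queries. Bhattamishra et al. (2026) recover single-head attention from real-valued queries whose number grows with the width. Recent attacks extract the parameters of deep transformers (for example, arXiv:2612.10948). We recover no parameters, which is why our corpus can be independent of the width.

**Tools.** Hahn (2020) bounded the influence of a single token under soft attention, and Lemma 3 bounds interactions of every order. Norm-based analysis of attention appears in Edelman et al. (2022), and power series were used for smooth bounded-norm networks by Zhang et al. (2016). Lemma 2 is a form of Cauchy's method of majorants. The change of variable in Lemma 4 comes from Barvinok's interpolation method (2016, Section 2.2). Sampling the terms of a polynomial according to their size goes back at least to Bruck and Smolensky (1992). Theorem 2 is a discrete relative of the sublevel estimates of Nazarov et al. (2003).

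## B Theory of Token Interactions in Smooth Transformers

For a function $f$ from texts to a normed space and a nonempty $S\subseteq\{1,\dots,n\}$, put

$$|f|_S=\max_{u,a}\|\partial_{S,a}f(u)\|.$$

We bound these quantities for the normalized log-likelihood $F=\ell/n$.

### B.1 Regularity of the sublayers

A map is *$A$-regular* on a convex set if, for every $m\ge1$, its $m$-th derivative has multilinear norm at most $A^m m!$ on that set. Product spaces carry the sum of the norms.

**Lemma 1.** *There is $A=A(V,L,B)\ge1$ such that, in every smooth transformer, each sublayer and the output can be written as*

$$h_t\leftarrow\Phi\Bigl(h_t,\sum_j\pi_{tj}\Psi_{tj}(h_t,h_j)\Bigr),\qquad\log p(y_t\mid y_{<t})=\chi(u_{y_t},h_{t-1}),$$

*where each of $\Phi,\Psi_{tj},\chi$ is $A$-regular on a convex set containing all its arguments.*

*Proof.* Attention takes convex combinations, so induction over the sublayers bounds all states by a constant. Here and below, constants depend only on $V,L,B$.

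For attention, let $\Psi_{tj}$ have one block for each head, equal to

$$\frac{\kappa_{tj}}{\pi_{tj}}\exp(\bar h_t^\top Q_{tj}\bar h_j)\,(W\bar h_j,\,1),$$

and equal to zero if $\pi_{tj}=0$. After averaging over $j$, each block is a pair $(v,d)$ with $\|v\|\le M$ and $1/M\le d\le M$, for a constant $M$. This is a convex set. The map $\Phi$ adds the ratios $v/d$ to $h_t$. For the other sublayers take $\Psi_{tj}=0$. Finally, let

$$\chi(v,h)=v^\top\bar h-\log\sum_y\exp(u_y^\top\bar h).$$

Each map extends holomorphically to a complex neighborhood of its convex domain, of constant radius $r$, and is bounded there by a constant $M'$. Indeed, for sufficiently small $r$:

- The quantity $c+h^\top Ph$ has real part at least $1/(2B)$, and $d$ has real part at least $1/(2M)$.
- Each coordinate of a preactivation has imaginary part at most $1/(2B)$ and bounded modulus. On this region $\sigma$ is bounded, and $|\sigma(z)|\le\text{const}\cdot|z|$ if $\sigma(0)=0$. So the activated vector is bounded in the relevant norm. The gate is handled by $\|v\odot v'\|\le\|v\|\|v'\|_\infty$.
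- Each output logit moves by at most $1/2$. The sum inside the logarithm is then multiplied by a number within $e^{1/2}-1<1$ of $1$.

Apply Cauchy's estimate with radius $r/m$ in each of $m$ unit directions. It bounds the $m$-th derivative by $M'(m/r)^m\le M'(e/r)^m m!$, which proves the lemma. ∎

### B.2 Composition

Let $G$ be the generating function of a random nonempty multiset of positions. That is, $G$ is a power series in $X_0,\dots,X_n$ with no constant term, whose coefficients are nonnegative and sum to one. For a set $S$, write $G[S]$ for the coefficient of $\prod_{t\in S}X_t$.

Say that $f$ is *$(\Gamma,G)$-dominated* if $|f|_S\le\Gamma^{|S|}G[S]$ for all nonempty $S\subseteq\{1,\dots,n\}$. Define

$$G\star G'=\sum_{m\ge1}2^{-m}\Bigl(\frac{G+G'}2\Bigr)^m.$$

This is again such a generating function. To sample from it, draw $m$ with probability $2^{-m}$ and take the multiset union of $m$ independent samples, each from $G$ or $G'$ according to a fair coin.

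**Lemma 2.** *(i) If each $f_j$ is $(\Gamma,G_j)$-dominated, then a convex combination of the $f_j$ is dominated by $\Gamma$ and the same combination of the $G_j$.*

*(ii) Let $f$ and $f'$ be $(\Gamma,G)$- and $(\Gamma,G')$-dominated. If $\Phi$ is $A$-regular, with $A\ge1$, on a convex set containing the values of $(f,f')$, then $\Phi(f,f')$ is $(4A\Gamma,G\star G')$-dominated.*

*Proof.* Part (i) is the triangle inequality.

For (ii), put $g=(f,f')$ and fix $S,u,a$. For $s\in[0,1]^S$, let $\tilde g(s)=\mathbb E\,g(u[T\leftarrow a])$, where $T$ contains each $t\in S$ independently with probability $s_t$. The function $\tilde g$ is multilinear, and its values lie in the convex set. Its mixed partial derivative in the variables of a nonempty $S'\subseteq S$ is an average of differences $\partial_{S',a}g$. That derivative therefore has norm at most $\Gamma^{|S'|}(G+G')[S']$.

The difference $\partial_{S,a}(\Phi\circ g)(u)$ is the integral over $[0,1]^S$ of the mixed partial derivative of $\Phi\circ\tilde g$ in all the variables. By Faà di Bruno's formula, this derivative is a sum over partitions of $S$. A partition into $m$ blocks contributes $D^m\Phi$ applied to the $m$ corresponding derivatives of $\tilde g$. The factor $m!$ in the bound on $D^m\Phi$ turns unordered partitions into ordered ones. Hence

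$$|\Phi\circ g|_S\le\Gamma^{|S|}\sum_{m=1}^{|S|}A^m\,(G+G')^m[S]\le(4A\Gamma)^{|S|}\,(G\star G')[S].\qquad∎$$

### B.3 A distribution of interactions common to all models

Define

$$G_t^0=X_t,\qquad G_t^{l+1}=G_t^l\star\sum_j\pi_{tj}\,(G_t^l\star G_j^l),\qquad G=\frac1n\sum_{t=1}^nX_t\star G_{t-1}^L.$$

Put $\mu(S)=G[S]$. Then $\sum_S\mu(S)\le1$, and $\mu$ depends only on $n,L,\pi$.

Unfolding the recursion samples from $G$. The value $\mu(S)$ can be computed by running the recursion on the subsets of $S$, in time polynomial in $n$, $L$ and $2^{|S|}$.

**Lemma 3.** *With $\Gamma=2B(4A)^{2L+1}$, every smooth transformer satisfies $|F|_S\le\Gamma^{|S|}\mu(S)$ for all nonempty $S$.*

*Proof.* Pad the model to $L$ sublayers with identity maps. The functions $e_t(y_t)$ and $u_{y_t}$ are $(2B,X_t)$-dominated. By Lemmas 1 and 2, each sublayer replaces $G_t^l$ by $G_t^{l+1}$ and multiplies the constant by $(4A)^2$. Apply Lemma 2(ii) once more to $\chi$, and then average over $t$ using Lemma 2(i). ∎

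## C Theory of Model Coordinates

### C.1 Extrapolation from one text

The following lemma expresses $F$ at any text through differences taken at the base text.

**Lemma 4.** *For $\varepsilon\in(0,\frac12]$ there are an integer $1\le k\le C\log(1/\varepsilon)$ and numbers $c_1,\dots,c_k\in[0,1]$, depending only on $\Gamma$ and $\varepsilon$, with the following property. Put*

$$\omega=\frac{\varepsilon}{8(\Gamma n)^k},\qquad\mathcal S=\bigl\{S\subseteq\{1,\dots,n\}:1\le|S|\le k,\ \mu(S)\ge\omega\bigr\}.$$

*Then every smooth transformer satisfies, for all texts $u$ and $x$,*

$$\Bigl|F(x)-F(u)-\sum_{S\in\mathcal S}c_{|S|}\,\partial_{S,x_S}F(u)\Bigr|\le\varepsilon/4. \tag{5}$$

*Proof.* Consider the polynomial

$$g(z)=F(u)+\sum_{S\ne\emptyset}z^{|S|}\,\partial_{S,x_S}F(u).$$

By Möbius inversion, for $s\in[0,1]$ we have $g(s)=\mathbb E\,F(u[T\leftarrow x])$, where $T$ contains each position independently with probability $s$. In particular, $g(0)=F(u)$ and $g(1)=F(x)$. Differentiating this expectation and using Lemma 3 gives

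$$\frac{|g^{(j)}(s)|}{j!}\le\sum_{|S|=j}|F|_S\le\Gamma^j\qquad(j\ge1,\ s\in[0,1]).$$

The case $j=1$ gives $|g(s)-g(0)|\le\Gamma$. Taylor expansion about points of $[0,1]$ then shows that $|g(z)-g(0)|\le\Gamma+1$ whenever $z$ is within $1/(2\Gamma)$ of $[0,1]$.

Set

$$\theta=\frac1{4\Gamma},\qquad\alpha=1-e^{-1/\theta},\qquad\varrho=\frac{1-\frac12e^{-1/\theta}}{\alpha}>1,\qquad\varphi(z)=-\theta\log(1-\alpha z).$$

Then $\varphi(0)=0$, $\varphi(1)=1$, and the Taylor coefficients of $\varphi$ are nonnegative. For $|z|\le\varrho$, the number $1-\alpha z$ has positive real part and modulus in $[\frac12e^{-1/\theta},2]$. Consequently,

$$-\theta\log2\le\operatorname{Re}\varphi(z)\le1+\theta\log2,\qquad|\operatorname{Im}\varphi(z)|\le\theta\pi/2.$$

So $\varphi(z)$ lies within $2\theta=1/(2\Gamma)$ of $[0,1]$.

By Cauchy's estimate, the degree-$k$ Taylor polynomial of $g\circ\varphi$, evaluated at $1$, differs from $g(1)$ by at most $(\Gamma+1)\varrho^{-k}/(\varrho-1)$. This is at most $\varepsilon/8$ for some $k\le C\log(1/\varepsilon)$.

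The value of that Taylor polynomial at $1$ is

$$F(u)+\sum_{1\le|S|\le k}c_{|S|}\,\partial_{S,x_S}F(u),$$

where $c_j$ is the sum of the coefficients of $\varphi^j$ up to degree $k$. Since $\varphi^j$ has nonnegative coefficients summing to one, $c_j\in[0,1]$.

There are at most $n^k$ nonempty sets of size at most $k$. Discarding those with $\mu(S)<\omega$ changes the sum by at most $n^k\Gamma^k\omega=\varepsilon/8$. ∎

### C.2 Estimation of the KL divergence

*Proof of Theorem 1.* Take $k$ and $\mathcal S$ from Lemma 4, and let

$$M=(V\Gamma)^k,\qquad R=\bigl\lceil32M^2\varepsilon^{-2}\log(2KK'/\beta)\bigr\rceil.$$

For $r=1,\dots,R$, draw a multiset $S_r$ from $G$. If it is a member of $\mathcal S$, draw $a_r$ uniformly from $\mathcal V^{S_r}$. Otherwise call the draw void.

The corpus lists $u$ and all texts $u[T\leftarrow a_r]$ with $T\subseteq S_r$, over the draws that are not void. Pad it with copies of $u$ to size $N=1+R2^k$. This is at most $\varepsilon^{-C}\log(KK'/\beta)$.

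Given a distribution $\nu$, draw $x^{(1)},\dots,x^{(R)}\sim\nu$ independently. For a function $f$ on texts, define

$$Y_r(f)=\frac{c_{|S_r|}V^{|S_r|}}{\mu(S_r)}\;\mathbf 1\bigl\{x^{(r)}_{S_r}=a_r\bigr\}\;\partial_{S_r,a_r}f(u),$$

with $Y_r(f)=0$ for a void draw. The quantity $f(u)+R^{-1}\sum_rY_r(f)$ is a linear function of the values of $f$ on the corpus. Let $\boldsymbol\eta(\nu)$ be its coefficient vector.

Mixed differences vanish on constants, so the entries of $\boldsymbol\eta(\nu)$ sum to one. Also,

$$\|\boldsymbol\eta(\nu)\|_1\le1+(2V)^k/\omega\le n^{C\log(1/\varepsilon)}.$$

For $F_i=\ell_i/n$, the variables $Y_r(F_i)$ are i.i.d., and Lemma 3 gives $|Y_r(F_i)|\le M$. Their mean is

$$\mathbb E_{x\sim\nu}\sum_{S\in\mathcal S}c_{|S|}\,\partial_{S,x_S}F_i(u).$$

By (5), this mean is within $\varepsilon/4$ of $\mathbb E_\nu F_i-F_i(u)$. By Hoeffding's inequality, the sample average deviates from the mean by more than $\varepsilon/4$ with probability at most

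$$2\exp\bigl(-R\varepsilon^2/(32M^2)\bigr)\le\beta/(KK').$$

A union bound proves (3). For $\nu_i=p_i$, apply (3) to $\ell_i$ and to $\ell_j$ and subtract to obtain (2). ∎

### C.3 Estimation without generation

*Proof of Corollary 1.* Apply Theorem 1 to the $V^n$ point masses, with accuracy $c\varepsilon/n^2$ for a small constant $c$. Sampling from a point mass requires no model. The corpus has the stated size, and it yields linear estimates $\hat\ell_i(x)$ that are within $c\varepsilon/n$ of $\ell_i(x)$ for all $i$ and $x$.

Let $\hat p_i\propto e^{\hat\ell_i}$. Then $|\log\hat p_i-\ell_i|\le2c\varepsilon/n$. The output logits are bounded, so $|\ell_i-\ell_j|\le Cn$. It follows that

$$|\mathrm{KL}(\hat p_i,\hat p_j)-\mathrm{KL}(p_i,p_j)|\le4c\varepsilon/n+(e^{2c\varepsilon/n}-1)\,Cn\le\varepsilon$$

when $c$ is small enough in terms of $V,L,B$. ∎

## D Theory for a Randomly Sampled Corpus

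*Proof of Theorem 2.* Fix a pair for which $\Delta=F_i-F_j$ satisfies $\max|\Delta|>\varepsilon$. We show that $\Delta$ is not nearly constant under $p_0$.

**Every text has many detecting edits.** Both models are normalized, so $\min\Delta\le0\le\max\Delta$. Hence for every $u$ there is an $x$ with $|\Delta(x)-\Delta(u)|>\varepsilon/2$.

Apply Lemma 4 to both models with accuracy parameter $\varepsilon/2$, and let $k,\omega,\mathcal S$ be the resulting objects. For $S\in\mathcal S$, put

$$Z_S(u)=\max_a|\partial_{S,a}\Delta(u)|/\mu(S).$$

Then $\sum_{S\in\mathcal S}\mu(S)Z_S(u)\ge\varepsilon/4$, while Lemma 3 gives $Z_S(u)\le2\Gamma^k$. Therefore, for every $u$,

$$\sum_{S\in\mathcal S:\ Z_S(u)\ge\varepsilon/8}\mu(S)\ge\frac{\varepsilon}{16\Gamma^k}.$$

Averaging over $u\sim p_0$, we find a single set $S\in\mathcal S$ with

$$p_0\{u:Z_S(u)\ge\varepsilon/8\}\ge\frac{\varepsilon}{16\Gamma^k}. \tag{6}$$

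**A random text detects the difference.** Put $\zeta=\varepsilon\omega2^{-k}/8$ and fix any real number $b$. Suppose $Z_S(u)\ge\varepsilon/8$. Then some signed sum of at most $2^k$ values of $\Delta-b$ has modulus at least $\varepsilon\omega/8$. So some text that agrees with $u$ outside $S$ satisfies $|\Delta-b|\ge\zeta$.

Conditional on the tokens outside $S$, every assignment on $S$ has $p_0$-probability at least $(\delta/V)^k$. Combining this with (6),

$$p_0\{|\Delta-b|\ge\zeta\}\ge\vartheta:=\frac\varepsilon{16}\Bigl(\frac\delta{V\Gamma}\Bigr)^k\qquad\text{for every }b.$$

It follows that two independent texts have values of $\Delta$ at least $\zeta$ apart with probability at least $\vartheta$.

**The empirical distance.** Split the corpus into $\lfloor N/2\rfloor\ge N/3$ disjoint pairs. By Chernoff's bound, at least $\vartheta N/6$ of these pairs have values $\zeta$ apart, except with probability $e^{-\vartheta N/24}$. Each such pair contributes at least $n^2\zeta^2/2$ to $\|\boldsymbol q_i-\boldsymbol q_j\|^2$. Thus

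$$\|\boldsymbol q_i-\boldsymbol q_j\|^2/N\ge\vartheta n^2\zeta^2/12\ge(\delta/n)^{C\log(1/\varepsilon)}.$$

The assumed size of $N$ makes $e^{-\vartheta N/24}\le\beta/K^2$. A union bound over pairs of models completes the proof. ∎

## E Theory of the Lower Bounds

The constructions hide a pattern behind a gate that is flat, or nearly flat, on unrelated texts.

### E.1 Gates

For the logistic activation, let $\lambda_a=1+a/k$ for $a=0,\dots,k$, and define

$$\gamma(z)=\Bigl(\frac3{50}\Bigr)^k\frac{(1-e^{-z})^k}{\prod_{a=0}^k(1+\lambda_ae^{-z})}.$$

Partial fractions in $e^{-z}$ give $\gamma(z)=\sum_ad_a\,\sigma(z-\log\lambda_a)$, where

$$d_a=\Bigl(\frac3{50}\Bigr)^k\frac{(1+\lambda_a)^k}{\prod_{b\ne a}(\lambda_a-\lambda_b)}.$$

The denominator has modulus $a!\,(k-a)!/k^k$. Hence $\sum_a|d_a|\le(3/50)^k(6e)^k\le1$.

Since $|1-e^{-z}|/(1+e^{-z})\le|z|/2$, we have

$$|\gamma(z)|\le(3|z|/100)^k. \tag{7}$$

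For $z\ge1/2$ we have $(1-e^{-z})/(1+2e^{-z})\ge1/6$, so $\gamma(z)\ge g:=100^{-k}/3$.

For ReLU, take $\gamma(z)=\max(z-\frac14,0)$, $g=1/4$ and $k=1$. In both cases,

$$\gamma(z)\ge g\quad(z\ge\tfrac12),\qquad|\gamma(z)|\le g\,(9|z|)^k\quad(z\in\mathbb R). \tag{8}$$

### E.2 Models

Let $\mathcal V=\{\pm1\}$ and $m=n/2$. For a pattern $w\in\{\pm1\}^m$, put

$$z_w(x)=\frac1m\sum_{t\le m}w_ty_t.$$

We specify models by the log-odds of the token $+1$.

- The *writer* of $w$ uses log-odds $2w_t$ at positions $t\le m$, and $0$ afterward.
- The *reader* of $w$ uses log-odds $0$ at positions $t\le m$. For $m\le t<n$, it predicts $y_{t+1}$ with log-odds $\gamma(s_tz_w(x))$, where $s_t=2m/(t+1)\in[1,2]$.
- The *writer-reader* of $w$ acts as the writer on the first half and as the reader on the second.

All three are realized with $L=B=2$ and no normalization. The input state has four coordinates:

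1. an output coordinate, holding $2w_{t+1}$ when the model writes and $t<m$, and zero otherwise;
2. the value $w_ty_t\mathbf 1\{1\le t\le m\}$;
3. a workspace, initially zero;
4. the flag $\mathbf 1\{t\ge m\}$.

One head with zero scores puts twice the average of the second coordinate into the workspace. For $t\ge m$, this equals $s_tz_w(x)$. In a model that reads, the feed-forward sublayer adds the flag times $\gamma$ of the workspace to the output coordinate. The logit of a token $y$ is $y/2$ times the output coordinate.

The KL divergence from a fair coin to a coin with log-odds $v$ is $\log\cosh(v/2)$. Thus, when the writer of $w'$ is compared with the reader or writer-reader of $w$, the second half contributes

$$H(w',w)=\sum_{t=m}^{n-1}\mathbb E\log\cosh\bigl(\gamma(s_tz_w)/2\bigr),$$

where the expectation is under the writer of $w'$. Under that writer, the summands of $z_w$ are independent and

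$$\mathbb Ez_w=\tanh(1)\,w^\top w'/m.$$

Suppose $w'=w$ and $m\ge70$. Since $\tanh(1)>0.76$, Hoeffding's inequality gives $z_w\ge1/2$ with probability at least $0.9$. Using (8) and $\log\cosh(g/2)\ge g^2/9$,

$$H(w,w)\ge mg^2/10. \tag{9}$$

Suppose instead that $|w^\top w'|/m\le1/128$. Then $|z_w|>1/36$ has probability at most $2e^{-m/5100}$. Using (8) and $\log\cosh(v/2)\le v^2/8$, we obtain for $n\ge10^5k$

$$H(w',w)\le\frac{mg^2}8\,\mathbb E(18|z_w|)^{2k}\le\frac{mg^2}8\bigl(4^{-k}+2\cdot324^ke^{-m/5100}\bigr)\le\frac{mg^2}{20}. \tag{10}$$

### E.3 Number of forward passes

*Proof of Theorem 3.* Put $J=K/2$. Choose patterns $w^1,\dots,w^J$ with

$$|(w^i)^\top w^j|/m\le\tau^2/2\le1/128\qquad(i\ne j).$$

Uniformly random patterns fail this condition with probability at most $J(J-1)e^{-n\tau^4/16}<1$, so such patterns exist.

Say that a text $x$ *tests* $j$ if $|z_{w^j}(x)|\ge\tau$. Suppose $x$ tests $r$ patterns. Sum them with the signs of their correlations with $x$ and apply Cauchy–Schwarz. This gives $r\tau\le(r+r^2\tau^2/2)^{1/2}$, so $r\le2/\tau^2$.

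The input consists of the $J$ writers and of $J$ readers. Reader $i$ uses the pattern $w^{b(i)}$, where the indices $b(i)$ are independent and uniform. Give the algorithm all patterns and all writers for free.

The first half of the text contributes the same amount to the divergence from every writer to every reader. By (9) and (10), the divergence from writer $b(i)$ to reader $i$ exceeds that from any other writer by at least $ng^2/40$. In both cases of the theorem, this gap exceeds $2\varepsilon n$. A successful algorithm therefore identifies every $b(i)$.

If a pass on reader $i$ does not test $b(i)$, let it return $\log\frac12$ for every token at every position. For ReLU this answer is exact. For the logistic gate, (7) shows that its error is at most $\tau^k$. Answer all other passes exactly. The answers on the first half of a text are always $\log\frac12$, so choosing a text token by token reveals nothing more.

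Fix $i$, the algorithm's coins, and all indices other than $b(i)$. Consider the hypothetical run in which reader $i$ always returns $\log\frac12$. In that run, the first $T=\lfloor\tau^2J/16\rfloor$ passes on reader $i$ test at most $J/8$ indices. If $b(i)$ is not among them, the real run agrees with the hypothetical run until it makes a further pass on reader $i$.

The probability of identifying $b(i)$ with at most $T$ passes on reader $i$ is therefore at most $1/8+1/J\le1/4$. So reader $i$ receives more than $T$ passes with probability at least $2/3-1/4=5/12$. Summing over $i$, the expected number of passes is at least

$$\frac5{12}\,J\cdot\frac{\tau^2J}{16}\ge\frac{\tau^2K^2}{200}.\qquad∎$$

### E.4 Resolution

*Proof of Theorem 4.* Let $p_1$ be the writer of $w$, and let $p_2$ be the writer-reader of $w$ with the logistic gate. By (9),

$$\mathrm{KL}(p_1,p_2)\ge ng^2/20>10^{-4k-3}n$$

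for every $w$.

The logarithm of the logistic function is 1-Lipschitz. Hence (7) gives

$$|\ell_1(x)-\ell_2(x)|\le m\,(6|z_w(x)|/100)^k.$$

For fixed $x$ and uniformly random $w$, Khintchine's inequality gives $\mathbb E_wz_w(x)^{2k}\le(2k/m)^k$. Averaging over $x\sim p_0$ as well, we find a $w$ with

$$\mathbb E_{x\sim p_0}(\ell_1(x)-\ell_2(x))^2\le m^2\,(0.0036\cdot4k/n)^k\le n^2(k/n)^k.\qquad∎$$

### E.5 Dimension

We use the following theorem of Alon (2009): a $K\times K$ real matrix with unit diagonal and off-diagonal entries of modulus at most $1/5$ has rank $\Omega(\log K)$.

Take $K$ writers whose patterns have pairwise correlations at most $1/128$ in modulus. They exist for even $n$ and $K\le e^{cn}$ by the argument in Appendix E.3. Their divergences are

$$\mathrm{KL}(p_i,p_j)=\tanh(1)\,\bigl(m-(w^i)^\top w^j\bigr).$$

Suppose vectors in $\mathbb R^N$ satisfy (2) with $\varepsilon\le1/20$. The matrix with entries

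$$1-\frac{\boldsymbol\eta_i^\top(\boldsymbol\ell_i-\boldsymbol\ell_j)}{m\tanh(1)}$$

has unit diagonal and rank at most $N+1$. Its off-diagonal entries have modulus at most $1/128+2\varepsilon/\tanh(1)<1/5$. Hence $N=\Omega(\log K)$. ∎
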